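# Optimal pricing across maturities in exponential Lévy models

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G51; 62G20; 91G20; 11J13.

*Key words and phrases.* European option, minimax rates, nonlinear inverse problem, aliasing, simultaneous Diophantine approximation.

**Abstract.** European option prices are observed for all strikes at $m$ maturities in Gaussian white noise of level $\varepsilon$, and the price curve at a further maturity $t$ is to be estimated in $L^2$. The asset follows an exponential Lévy model of which only a bound on the second moment is known. For arbitrary maturities in a fixed compact subinterval of $(0,\infty)$ we determine the minimax risk up to logarithmic factors, in terms of an explicit problem of simultaneous Diophantine approximation. For almost every choice of $m\ge2$ maturities and almost every $t$ beyond them, the risk is $\varepsilon^{\min(1-1/m,\,4/5)+o(1)}$. The exponent at a quoted maturity is $4/5$. Five suitably chosen maturities attain this exponent at all longer maturities in the interval, and four never do. The generic exponent for shorter $t$ is found as well.

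## 1 Introduction

An asset price model is calibrated to liquid options so that it can price contracts which are not quoted. In the exponential Lévy model
$$S_t=Se^{rt+X_t},\qquad X\text{ a Lévy process},\tag{1.1}$$
exact option prices at one maturity determine the law of $X$, and with it the prices at all maturities. For noisy prices, Belomestny and Reiß (2005) showed that the characteristic triplet can in general be recovered only at a logarithmic rate. Their estimator takes the continuous logarithm of an option-implied characteristic function. If several maturities are available, they combine the logarithms to reduce the variance.

We ask how many maturities have to be quoted, and which ones, before the others can be priced as accurately as if they were quoted too. We impose no smoothness, no bound on the jump intensity and no decay condition on the characteristic function. In this generality further maturities do much more than reduce the variance. A characteristic function may fall below the noise level and return at a higher frequency. The number of turns it has made around the origin in between is then lost, and so is the branch of the logarithm. A second maturity detects a wrong branch unless the corresponding number of turns is again close to an integer. The accuracy of the calibration therefore depends on how well the ratios of the maturities can be approximated by rationals.

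Our main result gives the minimax risk for every configuration of maturities. Up to logarithmic factors it equals $\varepsilon^{4/5}+\omega_t(\varepsilon)$, where $\omega_t$ is an explicit supremum over three real variables. For generic maturities and long horizons the resulting exponents are $1/2$, $2/3$, $3/4$ and $4/5$ for two, three, four and at least five maturities. The lower bound uses pairs of jump diffusions whose exponents differ by a step function wherever the characteristic functions are visible. For the upper bound we show that the class of all Lévy exponents has polylogarithmic entropy, at fixed accuracy, on its visible frequencies. This allows us to test the branch at the noise level $\varepsilon$, although the price curves themselves can be fitted only to accuracy $\varepsilon^{4/5}$.

Nonparametric calibration has been developed further by Cont and Tankov (2006), Belomestny (2010), Söhl (2014), Söhl and Trabs (2014) and Trabs (2014, 2015), and for vanishing maturities by Qin and Todorov (2019). For direct observations of the process see Neumann and Reiß (2009) and, with irregular sampling, Kappus (2015). As far as we know, this literature contains no polynomial rate for prices over a range of unquoted maturities that is uniform over all Lévy models with a moment bound. The arithmetic of the observation times plays no part in it.

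The closest phenomena come from other fields. The ambiguity of the logarithm is the aliasing problem for discretely observed linear systems, see Phillips (1973) and Hansen and Sargent (1983). Gonzalez, Wang, Kakehi and Christensen (2023) meet small denominators when reconstructing a wave from three snapshots. In those problems aliasing is an exact failure of uniqueness. Here one maturity always identifies the model, and the arithmetic appears only in the rates.

Section 2 describes the model and Section 3 the estimator. The risk bounds are stated in Section 4 and specialised to commensurable maturities in Section 5. Section 6 concludes. Upper and lower bounds are proved in Sections 7 and 8, and the Appendix contains the proof of Proposition 2.1.

## 2 The model

Fix $R>0$, $m\in\mathbb N$ and a compact interval $J\subset(0,\infty)$. All maturities, quoted or not, lie in $J$. We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$, and $A\sim B$ if $A\lesssim B\lesssim A$. Unless stated otherwise, constants depend only on $R$, $m$ and $J$. The noise level $\varepsilon$ is sufficiently small in terms of these quantities, and
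$$L:=\log(1/\varepsilon),\qquad \|y\|_{\mathbb Z}:=\operatorname{dist}(y,\mathbb Z).$$

### 2.1 The exponential Lévy model and option prices

Under the pricing measure, $X$ is a Lévy process with volatility $\sigma\ge0$ and an arbitrary Lévy measure $\nu$. Its drift is fixed by the martingale condition $\mathbb E[e^{X_t}]=1$.

**Assumption 1.** *We have $\sigma^2+\int(e^x-1)^2\nu(dx)\le R$, or equivalently $\mathbb E[e^{2X_t}]\le e^{Rt}$.*

The out-of-the-money option with maturity $t$ and strike $Se^{rt+x}$ has the price $S\,\mathcal O_t(x)$, where
$$\mathcal O_t(x):=\mathbb E[(e^{X_t}-e^x)^+]-(1-e^x)^+ .$$
We describe the model by its exponent $\psi$, the continuous function with $\psi(0)=0$ and
$$\Phi_t(u):=\mathbb E[e^{(1+iu)X_t}]=e^{t\psi(u)}.$$
Put $a:=-\operatorname{Re}\psi\ge0$, and let $\mathcal G(R)$ be the set of exponents of all models satisfying Assumption 1. Accents and indices on $\psi$ carry over to $a$, $\Phi$ and $\mathcal O$. We set $\mathcal Ff(u)=\int e^{iux}f(x)\,dx$ and
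$$\Lambda(du):=\frac{du}{\pi u^2(1+u^2)}\ \text{ on }(0,\infty),\qquad \chi_u(x):=\frac{e^{iux}-1-iux}{x^2}=-\int_0^u(u-y)e^{iyx}\,dy .$$
The scalar product and norm of $L^2(\Lambda)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

**Proposition 2.1.** *Let $\psi\in\mathcal G(R)$.*

*(a) We have $0\le\mathcal O_t(x)\lesssim e^{-|x|}$ and $\mathcal F\mathcal O_t(u)=(1-\Phi_t(u))/(u(u-i))$. For any two models it follows that*
$$\|\hat{\mathcal O}_t-\mathcal O_t\|_{L^2(\mathbb R)}=\|\hat\Phi_t-\Phi_t\|.\tag{2.1}$$

*(b) With $\varrho(dx):=\sigma^2\delta_0(dx)+x^2e^x\nu(dx)$ and some $\gamma\in[0,R]$,*
$$\psi(u)=i\gamma u+\int\chi_u\,d\varrho,\qquad\varrho(\mathbb R)\le R,\qquad\int e^{|x|/2}\varrho(dx)\lesssim1 .$$
*In particular $|\psi(u)|\lesssim|u|+u^2$ and $a(u)\le Ru^2/2$. The function $\sqrt a$ is even and subadditive.*

*(c) For all $K\ge1$, $U>0$ and $u_0\in[0,2U]$,*
$$|\psi(u_0)|^2\,\Lambda\big(\{u\in[U,2U]:a(u)\le K\}\big)\lesssim\sqrt K .$$

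*(d) Conversely, a Lévy–Khintchine exponent with Gaussian coefficient $\sigma^2$ and finite jump measure $\mu$ on $[-1,1]$ belongs to $\mathcal G(R)$ if it vanishes at $u=i$ and $\sigma^2+\int x^2\mu(dx)\le R/2$.*

Part (c) says that a characteristic function which has made many turns can be visible only on a small set of frequencies.

### 2.2 The observations

Options are quoted at maturities $T_1<\dots<T_m$. We use the white noise model in which Belomestny and Reiß (2005) state their lower bounds:
$$dZ_j(x)=\mathcal O_{T_j}(x)\,dx+\varepsilon\,dW_j(x),\qquad x\in\mathbb R,\quad j=1,\dots,m,\tag{2.2}$$
with independent two-sided Brownian motions $W_j$. The minimax risk at maturity $t$ is
$$\mathcal R_t(\varepsilon):=\inf_{\hat{\mathcal O}}\ \sup_{\psi\in\mathcal G(R)}\mathbb E_\psi\big[\|\hat{\mathcal O}-\mathcal O_t\|_{L^2(\mathbb R)}^2\big]^{1/2}.$$
We allow randomised estimators. By Jensen's inequality this does not change $\mathcal R_t$.

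For bounded $g$ with compact support in $(0,\infty)$ define
$$Y_j(g):=\int\bar g\,d\Lambda-\int_{\mathbb R}\Big(\int e^{iux}u(u-i)\bar g(u)\,\Lambda(du)\Big)dZ_j(x).\tag{2.3}$$
By Proposition 2.1(a) and Plancherel's identity, $Y_j(g)-\langle\Phi_{T_j},g\rangle$ is a centred complex Gaussian variable with second absolute moment $2\varepsilon^2\|g\|^2$.

## 3 The estimation procedure

### 3.1 Finite approximations of the model class

Put $K:=2L/T_1$. At frequencies with $a(u)>K$ we have $|\Phi_{T_j}(u)|\le\varepsilon^2$ for all $j$, so these frequencies are invisible. We work on the blocks $I_U:=[U,2U)$, where $U$ runs through the set $\mathcal U$ of powers of two in $[\varepsilon^2,\varepsilon^{-1}]$. For $\delta\in[\varepsilon^2,1]$ let
$$H(U,\delta):=\min(\delta^{-2},1+U).$$

**Proposition 3.1.** *For $U\in\mathcal U$ and $\delta\in[\varepsilon^2,1]$ there is a family $\mathcal N(U,\delta)$ of pairs $(B,f)$, with $B\subset I_U$ Borel and $f:B\to\mathbb C$ bounded and measurable, such that*
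$$\log|\mathcal N(U,\delta)|\lesssim L^8H(U,\delta),$$
*and such that for every $\psi\in\mathcal G(R)$ some pair satisfies*
$$\{u\in I_U:a(u)\le K\}\subset B,\qquad\sup_B|\psi-f|\le\delta.\tag{3.1}$$

The next result cuts a block into few pieces, on each of which three given models are related in a simple way. The pieces come from a small family that does not depend on the models.

**Proposition 3.2.** *For $U\in\mathcal U$ there is a family $\mathcal E(U)$ of Borel subsets of $I_U$, called cells, with $\log|\mathcal E(U)|\lesssim L^8$ and the following property. For any $\psi,\tilde\psi,\hat\psi\in\mathcal G(R)$, the block $I_U$ is the disjoint union of $O(L^m)$ cells and a remainder on which $\min(a,\tilde a,\hat a)\ge K-4$. Each of these cells $E$ has a level $k\in[0,K-3]$ with $\min(a,\tilde a,\hat a)\ge k-1$ on $E$, and is of one of two types.*

*(I) On $E$ we have $|\tilde\Phi_{T_1}-\Phi_{T_1}|+|\hat\Phi_{T_1}-\Phi_{T_1}|\gtrsim e^{-kT_1}$.*

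*(II) On $E$ we have $\max(a,\tilde a,\hat a)\le k+2$ and*
$$\hat\psi(u)-\psi(u)=2\pi i\,q(u)+h(u),\qquad q(u)\in T_1^{-1}\mathbb Z,\qquad|h(u)|\le\frac1{10\max J}.$$
*Let $y_j(u)\in(-\frac12,\frac12]$ be the residue of $q(u)T_j$ modulo one. For each $j$, either $\sup_E|y_j|\le\varepsilon$, or $y_j$ has constant sign on $E$ and $\sup_E|y_j|\le2\inf_E|y_j|$.*

### 3.2 The procedure

Fix a sequence in $\mathcal G(R)$ which is dense for locally uniform convergence.

(a) Add independent white noises of level $\varepsilon$ to the data, and subtract the same noises from the data. This gives two independent copies of (2.2) with noise level $\sqrt2\,\varepsilon$. Denote their statistics (2.3) by $Y_j'$ and $Y_j''$.

(b) For every $j$, every $U\in\mathcal U$ and every power of two $\delta\in[\varepsilon^2,1]$, form the test functions
$$g=\mathbf 1_E\big(\mathbf 1_Be^{T_jf}-\mathbf 1_{B'}e^{T_jf'}\big),\qquad E\in\mathcal E(U),\quad(B,f),(B',f')\in\mathcal N(U,\delta).$$
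The pilot estimator $\tilde\psi$ is the first element $\psi^*$ of the sequence which satisfies, for all of them,
$$|Y_j'(g)-\langle\Phi^*_{T_j},g\rangle|\le2\varepsilon L^5H(U,\delta)^{1/2}\|g\|.\tag{3.2}$$

(c) The final estimator $\hat\psi$ is the first element $\psi^*$ which satisfies all constraints (3.2) and, for all $j$, $U$ and $E\in\mathcal E(U)$,
$$|Y_j''(g)-\langle\Phi^*_{T_j},g\rangle|\le2\varepsilon L^5\|g\|,\qquad\text{where }\bar g=\mathbf 1_E/\tilde\Phi_{T_j}.\tag{3.3}$$

(d) Options of every maturity are priced in the model $\hat\psi$.

If no element qualifies in (b) or (c), we take the first element of the sequence. Step (b) is a multiscale fit in the spirit of Nemirovski (2000). Step (c) controls the average phase error on each cell. It linearises around an independent pilot, as is customary in semiparametric estimation (Bickel 1982).

## 4 Risk bounds

### 4.1 Mathematical results

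**Definition 4.1.** *A triple $(q,k,v)$ with $q,k\ge0$ and $0<v\le1/(1+q)$ is admissible if*
$$v\,e^{-kT_j}\|qT_j\|_{\mathbb Z}\le\varepsilon,\qquad j=1,\dots,m.$$
*The aliasing modulus at maturity $t$ is*
$$\omega_t(\varepsilon):=\sup\big\{v\,e^{-kt}\|qt\|_{\mathbb Z}:(q,k,v)\text{ admissible}\big\}.$$

Here $q$ is the number of lost turns per unit of time, $e^{-kt}$ is the height to which $|\Phi_t|$ returns, and $v^2$ is the $\Lambda$-measure of the frequencies where it does so. The choice $q=1/(2t)$, $v=1/(1+q)$, $k=L/T_1$ shows that
$$\omega_t(\varepsilon)\gtrsim\varepsilon^{t/T_1}.\tag{4.1}$$

**Theorem 4.2.** *For all maturities $T_1<\dots<T_m$ in $J$ and all $\psi\in\mathcal G(R)$, the estimator of Section 3 satisfies, with probability at least $1-\varepsilon^2$ and simultaneously for all $t\in J$,*
$$\|\hat{\mathcal O}_t-\mathcal O_t\|_{L^2(\mathbb R)}\lesssim L^{m+10}\big(\varepsilon^{4/5}+\omega_t(\varepsilon)\big).$$
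*The same bound holds for $\mathcal R_t(\varepsilon)$.*

To evaluate the modulus, let $m\ge2$, $m_*:=\min(m,5)$ and
$$t_1:=0,\qquad t_l:=\frac{T_2+\dots+T_l}{l},\quad l=2,\dots,m.$$
These points increase with $l$, and $t_l<T_l$. Let $\alpha(t)$ be the piecewise linear function through the points
$$\big(t_l,\ 1-1/l\big),\qquad l=1,\dots,m_*,$$
continued as a constant for $t\ge t_{m_*}$. We call the maturities *generic* if
$$\inf_{n\in\mathbb N}\ n^{1+\zeta}\prod_{j=2}^m\|nT_j/T_1\|_{\mathbb Z}>0\qquad\text{for every }\zeta>0.\tag{4.2}$$
Lebesgue almost all maturities are generic, see Section 7.4. By Theorem 1 of Schmidt (1970), (4.2) also holds whenever $1,T_2/T_1,\dots,T_m/T_1$ are algebraic and linearly independent over $\mathbb Q$. An example is $T_j=2^{(j-1)/m}T_1$.

**Theorem 4.3.** *For $m\ge2$ generic maturities and every $\zeta>0$ we have $\mathcal R_t(\varepsilon)\le C\varepsilon^{\alpha(t)-\zeta}$ for all $t\in J$. The constant depends also on $\zeta$ and on the maturities.*

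Both upper bounds have matching lower bounds.

**Theorem 4.4.** *For all maturities $T_1<\dots<T_m$ in $J$ and all $t\in J$,*
$$\mathcal R_t(\varepsilon)\gtrsim\varepsilon^{4/5}+L^{-2}\omega_t(\varepsilon).$$

**Theorem 4.5.** *Let $m\ge2$ and let the maturities be arbitrary.*

*(a) For almost every $t\in J$ there is $\varepsilon_t>0$ such that $\mathcal R_t(\varepsilon)\gtrsim L^{-4}\varepsilon^{\alpha(t)}$ for all $\varepsilon\le\varepsilon_t$.*

*(b) For every interval $I\subset J$ of positive length,*
$$\sup_{t\in I}\mathcal R_t(\varepsilon)\ge c\,\varepsilon^{\min(1-1/m,\,4/5)},$$
*where $c>0$ depends only on $R$, $m$, $J$ and the length of $I$.*

For generic maturities and almost every $t\in J$ we therefore have
$$\mathcal R_t(\varepsilon)=\varepsilon^{\alpha(t)+o(1)}.$$
The final values of the exponent are as follows.

| $m$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|
| $\alpha(t)$ | $1/2$ | $2/3$ | $3/4$ | $4/5$ |
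| for $t\ge$ | $T_2/2$ | $(T_2+T_3)/3$ | $(T_2+T_3+T_4)/4$ | $(T_2+\dots+T_5)/5$ |

### 4.2 Discussion

At a quoted maturity we have $\omega_{T_j}(\varepsilon)\le\varepsilon$, so the rate is $\varepsilon^{4/5}$ up to logarithms. This is the rate of convex regression (Mammen 1991), as the convexity of prices in the strike would suggest. Five generic maturities carry this exponent over to every $t\ge t_5$ in $J$. With four maturities this is impossible on any interval. Since the constant in Theorem 4.5(b) is uniform, it remains impossible if the maturities are chosen depending on $\varepsilon$.

The function $\alpha$ does not involve the shortest maturity. That maturity serves to confine the ambiguity $q$ to the lattice $T_1^{-1}\mathbb Z$, and the others have to resolve it. For $t\le T_2/2$ the generic exponent is thus $t/T_2$, whereas a comparison of the moduli of $\Phi_t$ and $\Phi_{T_1}$ would suggest $t/T_1$.

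Irrationality is needed only to the precision $\varepsilon$. Indeed, only triples with $k\lesssim L$ can have a value above $\varepsilon$, and always $vq\le1$. Moving each $T_j$ by at most $\varepsilon$ therefore changes $\varepsilon^{4/5}+\omega_t(\varepsilon)$ by at most a constant factor.

In the classes of Belomestny and Reiß (2005) the jump intensity is bounded. Then $|\Phi_t(u)|\sim e^{-t\sigma^2u^2/2}$, and the characteristic function cannot vanish into the noise and return. Our least favourable models have finite intensity and bounded jumps, but the intensity grows as $\varepsilon\to0$. Their atoms can be replaced by sufficiently narrow densities, because (2.1) is continuous under locally uniform convergence in $\mathcal G(R)$. The lower bounds thus persist if finite intensity and a jump density are assumed without uniform bounds.

## 5 Commensurable maturities

Traded maturities are multiples of a calendar unit. For fixed maturities of this kind, the exponent at a date $t$ is decided by the first quote that completes an integer representation of $t$.

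**Corollary 5.1.** *Suppose that all ratios $T_j/T_1$ are rational and put $\Gamma_l:=\mathbb ZT_1+\dots+\mathbb ZT_l$. Let $t\in J\cap\Gamma_m$ and let $l$ be the smallest index with $t\in\Gamma_l$. Then, up to powers of $L$ and constants depending also on $t$ and the maturities, $\mathcal R_t(\varepsilon)$ equals $\varepsilon^{\min(4/5,\ t/T_l)}$.*

*Proof.* Since $\|qt\|_{\mathbb Z}\lesssim\max_{j\le l}\|qT_j\|_{\mathbb Z}$, the number $z:=v\|qt\|_{\mathbb Z}\le1$ satisfies $ze^{-kT_l}\lesssim\varepsilon$ for every admissible triple. Hence $\omega_t(\varepsilon)\lesssim\varepsilon^{\min(1,t/T_l)}$. On the other hand $\omega_t(\varepsilon)\gtrsim\varepsilon^{t/T_l}$. For $l=1$ this is (4.1). For $l\ge2$ write $\Gamma_{l-1}=\tau\mathbb Z$ and take $q=1/\tau$, $v=1/(1+q)$, $k=L/T_l$. Theorems 4.2 and 4.4 give the claim. □

For example, quotes at two and three months price one-month options with exponent $1/3$ and four-month options with exponent $4/5$. For $t\notin\Gamma_m=\tau\mathbb Z$, the triple with $q=1/\tau$, $v=1/(1+q)$ and $k=0$ excludes every polynomial rate.

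## 6 Conclusion

Under a moment bound alone, calibration to incommensurable maturities can price a whole range of maturities at polynomial rates. The exponent is governed by the number and the arithmetic of the quoted maturities, and for generic ones it stops improving at five. Our results concern the white noise model with all strikes. We have not optimised the logarithmic factors, and we make no claim that the estimator can be computed efficiently.

## 7 Proof of the upper bounds

### 7.1 Proof of Proposition 3.1

We construct two families and keep the smaller one.

By Proposition 2.1(b), $\psi$ is analytic in the strip $|\operatorname{Im}z|<1/2$ with $|\psi(z)|\lesssim1+|z|^2$. Cover $I_U$ by $O(1+U)$ intervals of length $1/4$. By Cauchy's estimates, on each interval the Taylor polynomial of degree $O(L)$ at the midpoint approximates $\psi$ within $\varepsilon^2/2$. Each coefficient can be rounded to one of $\varepsilon^{-O(1)}$ values at a total cost of $\varepsilon^2/2$. With $B=I_U$ this gives a family of log-cardinality $O(L^2(1+U))$.

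The second construction combines dissociated sets (see Tao and Vu 2006) with Maurey's sampling argument (Pisier 1981). It is related to the sparsification of Cayley graphs by importance sampling, see Khanna, Putterman and Sudan (2024) and Hsieh et al. (2025).

*Generators of the visible frequencies.* Let $A$ be the set of integers $l\in[0,2U]$ with $a(l)\le2K+R$. If $u\in I_U$ and $a(u)\le K$, then $\lfloor u\rfloor\in A$ by the subadditivity of $\sqrt a$. Choose a maximal subset $\{l_1,\dots,l_d\}\subset A$ whose subset sums are pairwise distinct. Then $2^d\le2dU+1$, so $d\lesssim L$. By maximality, every element of $A$ has the form $\sum_ne_nl_n$ with $e_n\in\{-1,0,1\}$.

Let $B$ consist of all $u\in I_U$ for which $\lfloor u\rfloor$ has this form. Then $B$ satisfies the inclusion in (3.1). For $u\in B$ write $u=\sum_ne_nl_n+r$ with $r\in[0,1)$, choosing the $e_n$ by a rule that depends only on $\lfloor u\rfloor$ and $l_1,\dots,l_d$. Proposition 2.1(b) gives
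$$\psi(u)=i\gamma r+i\sum_ne_n\operatorname{Im}\psi(l_n)+\int g_u\,d\varrho,\qquad g_u:=\chi_u-i\sum_ne_n\operatorname{Im}\chi_{l_n}.\tag{7.1}$$

*A common envelope.* Let $\theta_n\in[-\pi,\pi]$ be congruent to $l_nx$ modulo $2\pi$, and put $s:=rx+\sum_ne_n\theta_n$. Then
$$x^2g_u(x)=(e^{is}-1-is)+i\sum_ne_n(\theta_n-\sin\theta_n).$$
The modulus of the right-hand side is at most $\frac12s^2+\frac12\sum_n\theta_n^2\le(d+1)(x^2+\sum_n\theta_n^2)$. Since $\theta_n^2\le5(1-\cos\theta_n)$, we obtain
$$|g_u|\le(d+1)w,\qquad w(x):=1+5\sum_n\frac{1-\cos l_nx}{x^2}.$$
Moreover,
$$W:=\int w\,d\varrho\le R+5\sum_na(l_n)\lesssim L^2 .$$

Put $G(u,x):=g_u(x)/w(x)$. For $u\ge0$ we have
$$|\chi_u(x)|\le\min(u^2,2u/|x|),\qquad|\partial_x\chi_u|\le u^3,\qquad|\partial_u\chi_u|\le u.$$
As $w=1-5\sum_n\operatorname{Re}\chi_{l_n}\ge1$, the function $G$ is $\varepsilon^{-O(1)}$-Lipschitz in $x$, and also in $u$ as long as $\lfloor u\rfloor$ is fixed. Furthermore $|G(u,x)|\le\varepsilon^{-O(1)}/|x|$.

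*Sampling.* If $W=0$, the integral in (7.1) vanishes. Otherwise draw $x_1,\dots,x_N$ independently from $w\varrho/W$. For fixed $u$, the variables $WG(u,x_p)$ are $O(L^3)$ and have mean $\int g_u\,d\varrho$. By Hoeffding's inequality, their average misses the mean by more than $\delta/4$ with probability at most $4\exp(-cN\delta^2/L^6)$. Take $N=\lceil CL^7\delta^{-2}\rceil$ with $C$ large. A union bound over a grid of $\varepsilon^{-O(1)}$ frequencies, together with the Lipschitz property, yields points with
$$\sup_{u\in B}\Big|\frac WN\sum_{p=1}^NG(u,x_p)-\int g_u\,d\varrho\Big|\le\frac\delta2 .$$

Insert this average into (7.1). By the bounds on $G$, we may move $\gamma$, $W$, the numbers $\operatorname{Im}\psi(l_n)$ and the points $x_p$ to the grid $\varepsilon^{C'}\mathbb Z\cap[-\varepsilon^{-C'},\varepsilon^{-C'}]$ at a cost of at most $\delta/2$, provided $C'$ is large. Call the resulting function $f$. The pair $(B,f)$ satisfies (3.1). It is determined by $O(N)$ numbers, each with $\varepsilon^{-O(1)}$ possible values. The log-cardinality of this family is therefore $O(L^8\delta^{-2})$. □

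### 7.2 Proof of Proposition 3.2

Put $\delta_*:=1/(100\max(1,\max J))$. Take pairs $(B,f)$, $(\tilde B,\tilde f)$, $(\hat B,\hat f)$ from $\mathcal N(U,\delta_*)$ that satisfy (3.1) for the three exponents. Let $A$ be $-\operatorname{Re}f$ truncated to $[0,K]$ on $B$, and let $A:=K$ on $I_U\setminus B$. Then $|A-\min(a,K)|\le\delta_*$ on $I_U$. Define $\tilde A$ and $\hat A$ in the same way, and put $k(u):=\lfloor\min(A,\tilde A,\hat A)(u)\rfloor$.

The remainder is the set where $k(u)>K-3$. There $\min(a,\tilde a,\hat a)\ge K-4$. At all other points,
$$k-1\le\min(a,\tilde a,\hat a)\le k+2.$$
Call such a point *regular* if

1. the values of $A,\tilde A,\hat A$ differ by at most $5\delta_*$, and
2. $\hat f-f$ is within $5\delta_*$ of $2\pi iq$ for some $q\in T_1^{-1}\mathbb Z$.

Condition 1 implies that the point lies in $B\cap\tilde B\cap\hat B$, so that condition 2 makes sense. It also implies $\max(a,\tilde a,\hat a)\le k+2$.

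If condition 1 fails, the largest of $a,\tilde a,\hat a$ exceeds the smallest by at least $3\delta_*$. Two of the moduli $|\Phi_{T_1}|,|\tilde\Phi_{T_1}|,|\hat\Phi_{T_1}|$ then differ by at least $ce^{-kT_1}$. If only condition 2 fails, $\hat\psi-\psi$ has distance at least $3\delta_*$ from $2\pi iT_1^{-1}\mathbb Z$, and therefore $|\hat\Phi_{T_1}-\Phi_{T_1}|\gtrsim e^{-kT_1}$. The irregular points with a given value of $k$ thus form a cell of type (I).

At a regular point $q$ is unique and $|h|\le7\delta_*$. Split the regular points according to the value of $k$. For each $j\ge2$, split further according to whether $|y_j|\le\varepsilon$ and, if not, according to the sign and the dyadic size of $y_j$. Since $y_1=0$, this gives $O(L^m)$ cells of type (II).

All these sets depend only on the three pairs. Let $\mathcal E(U)$ collect them over all triples of pairs. Proposition 3.1 gives $\log|\mathcal E(U)|\lesssim L^8$. □

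### 7.3 Proof of Theorem 4.2

Let $\psi$ be the true exponent. Let $\Omega$ be the event that it satisfies all constraints (3.2) and (3.3) with the factor $2$ replaced by $1$. For fixed $g$,
$$\mathbb P\big(|Y_j'(g)-\langle\Phi_{T_j},g\rangle|>z\varepsilon\|g\|\big)\le4e^{-z^2/16}.$$
The same holds for $Y_j''$ conditionally on the first copy of the data. For given $(j,U,\delta)$ there are at most $\exp(CL^8H)$ constraints (3.2), each with $z^2=L^{10}H$. The constraints (3.3) correspond to $H=1$. Hence $\mathbb P(\Omega)\ge1-\varepsilon^2$.

The constraints are finite in number, so on $\Omega$ the dense sequence contains qualifying elements in steps (b) and (c). The loss is bounded by Proposition 2.1(a). It therefore suffices to prove the asserted bound on $\Omega$.

Apply Proposition 3.2 to $\psi,\tilde\psi,\hat\psi$. Consider one of the resulting cells $E\subset I_U$, of level $k$, and write
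$$V:=\Lambda(E),\qquad b_j:=e^{-kT_j},\qquad\tilde\Delta_j:=\mathbf 1_E(\tilde\Phi_{T_j}-\Phi_{T_j}),\qquad\hat\Delta_j:=\mathbf 1_E(\hat\Phi_{T_j}-\Phi_{T_j}).$$
We may assume $V>0$. Note that $V\le\min(U^{-1},U^{-3})\le\varepsilon^{-2}$.

**Lemma 7.1.** *On $\Omega$ we have, for every $j$,*
$$\|\tilde\Delta_j\|^2+\|\hat\Delta_j\|^2\lesssim L^{10}\min\big(b_j^2V,\ \varepsilon b_j\sqrt V,\ \varepsilon^2(1+U)\big).$$

*Proof.* Let $\Delta$ be either difference. The first bound follows from $|\Delta|\lesssim b_j$.

Suppose that $(B,f)$ satisfies (3.1). Then $\mathbf 1_Be^{T_jf}$ differs from $\Phi_{T_j}$ by $O(\delta b_j)$ on $E\cap B$ and by at most $\varepsilon^2$ on $E\setminus B$. The same applies to the other model. So for each dyadic $\delta$, one of the test functions $g$ in (3.2) satisfies
$$\|g-\Delta\|\lesssim\delta b_j\sqrt V+\varepsilon.$$
Both models obey (3.2), whence $|\langle\Delta,g\rangle|\le4\varepsilon L^5H^{1/2}\|g\|$. From $\|g\|^2=\langle g-\Delta,g\rangle+\langle\Delta,g\rangle$ we infer $\|g\|\le\|g-\Delta\|+4\varepsilon L^5H^{1/2}$. Thus
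$$\|\Delta\|\lesssim\delta b_j\sqrt V+\varepsilon L^5H(U,\delta)^{1/2}.$$
The choice $\delta\sim\varepsilon^2$ gives the third bound. If $b_j\sqrt V\le\varepsilon$, the second bound follows from the first. Otherwise take $\delta\sim(\varepsilon/(b_j\sqrt V))^{1/2}\in[\varepsilon,1]$. □

By the middle bound, the quadratic error of a linearisation on $E$ is no larger, up to logarithms, than the noise in the linear term. The next lemma exploits this.

**Lemma 7.2.** *On $\Omega$, if $E$ is of type (II), then for all $u\in E$ and $t\in J$,*
$$\sqrt V\,e^{-kt}\|q(u)t\|_{\mathbb Z}\lesssim L^{10}\omega_t(\varepsilon).$$

*Proof.* On $E$ we have $\hat\Phi_{T_j}/\Phi_{T_j}=e^{z_j}$ with $z_j:=2\pi iy_j+T_jh$. The values of $z_j$ lie in the rectangle $|\operatorname{Re}z|\le0.1$, $|\operatorname{Im}z|\le\pi+0.1$. There $|z|\lesssim|e^z-1|$, and hence $z=(e^z-1)+O(|e^z-1|^2)$. Moreover,
$$e^{z_j}-1=\frac{\hat\Delta_j}{\Phi_{T_j}}=\frac{\hat\Delta_j}{\tilde\Phi_{T_j}}+\frac{\hat\Delta_j\tilde\Delta_j}{\Phi_{T_j}\tilde\Phi_{T_j}},\qquad|\Phi_{T_j}|\sim|\tilde\Phi_{T_j}|\sim b_j .$$
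The constraint (3.3) and Lemma 7.1 therefore give
$$\Big|\int_Ez_j\,d\Lambda\Big|\lesssim\frac{\varepsilon L^5\sqrt V}{b_j}+\frac{\|\tilde\Delta_j\|^2+\|\hat\Delta_j\|^2}{b_j^2}\lesssim\frac{\varepsilon L^{10}\sqrt V}{b_j}.$$
The function $h$ cancels in $z_j-(T_j/T_1)z_1=2\pi iy_j$. Since $b_1\ge b_j$, the same bound holds for $|\int_Ey_j\,d\Lambda|$. If $\sup_E|y_j|>\varepsilon$, this integral is at least $\frac12V\sup_E|y_j|$ by the definition of type (II). So for each $j$,
$$\sup_E|y_j|\le\varepsilon\qquad\text{or}\qquad b_j\sqrt V\sup_E|y_j|\lesssim L^{10}\varepsilon.\tag{7.2}$$

Now fix $u\in E$. We may assume $q(u)\ne0$, so that $|q(u)|\ge1/\max J$. Then $|\hat\psi(u)-\psi(u)|\ge2|q(u)|$, and one of the two exponents has modulus at least $|q(u)|$ at $u$. Both $a$ and $\hat a$ are at most $K$ on $E$. Proposition 2.1(c) yields
$$V\lesssim\frac{\sqrt L}{(1+|q(u)|)^2}.$$
Together with (7.2) this shows that $(|q(u)|,\,k,\,cL^{-10}\sqrt V)$ is admissible for a small constant $c$. □

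It remains to add up the errors. On a cell of type (I),
$$|\hat\Phi_t-\Phi_t|\lesssim e^{-kt}\lesssim e^{-kt}b_1^{-1}\big(|\tilde\Delta_1|+|\hat\Delta_1|\big).$$
On a cell of type (II) we have $|\hat\Phi_t-\Phi_t|\lesssim e^{-kt}(\|qt\|_{\mathbb Z}+|h|)$ and $|h|\lesssim b_1^{-1}|\hat\Delta_1|$. Put $x:=\varepsilon/(b_1\sqrt V)$. In both cases the two lemmas give
$$\|\mathbf 1_E(\hat\Phi_t-\Phi_t)\|^2\lesssim L^{20}\omega_t(\varepsilon)^2+L^{10}e^{-2kt}V\min\big(1,x,(1+U)x^2\big).\tag{7.3}$$

Let $\vartheta:=\min(t/T_1,4/5)$. If $U<1$, then $k\lesssim1$ and the last term in (7.3) is $O(L^{10}\varepsilon^2)$. If $U\ge1$, we use
$$\min\big(1,x,(1+U)x^2\big)\le x^{2\vartheta}(1+U)^{(2\vartheta-1)^+}$$
and $V\le U^{-3}$. The last term is then at most a constant times
$$L^{10}\varepsilon^{2\vartheta}e^{-2k(t-\vartheta T_1)}U^{-3(1-\vartheta)+(2\vartheta-1)^+}\le L^{10}\varepsilon^{2\vartheta}.$$

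The remainders in Proposition 3.2 are empty for $U<1$. Together they contribute $O(e^{-2Kt})=O(\varepsilon^{4t/T_1})$ to $\|\hat\Phi_t-\Phi_t\|^2$. The frequencies outside the blocks lie in $(0,2\varepsilon^2)\cup(\varepsilon^{-1},\infty)$. They contribute $O(\varepsilon^2)$ because $|\hat\Phi_t-\Phi_t|\lesssim\min(u,1)$. There are $O(L^{m+1})$ cells in all, so
$$\|\hat\Phi_t-\Phi_t\|^2\lesssim L^{m+21}\big(\varepsilon^{2\vartheta}+\omega_t(\varepsilon)^2\big).$$
By (4.1), $\varepsilon^\vartheta\lesssim\varepsilon^{4/5}+\omega_t(\varepsilon)$. The identity (2.1) completes the proof. □

### 7.4 Proof of Theorem 4.3

We first check that (4.2) holds almost everywhere. Let $\xi_2,\dots,\xi_m$ be independent and uniform on $[0,1]$. For $0<s<1$ the expectation of $\prod_j\|n\xi_j\|_{\mathbb Z}^{-s}$ is finite and does not depend on $n$. By Markov's inequality,
$$\mathbb P\Big(\prod_j\|n\xi_j\|_{\mathbb Z}\le n^{-1-\zeta}\Big)\le C_sn^{-s(1+\zeta)}.$$
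This is summable for $s$ close to one, and the Borel–Cantelli lemma applies.

By Theorem 4.2 it suffices to bound $ve^{-kt}\|qt\|_{\mathbb Z}$ for admissible triples with $v\ge\varepsilon$. Constants may now depend on $\zeta$ and the maturities. On $[t_{l-1},t_l]$, $2\le l\le m_*$, the slope of $\alpha$ is
$$\kappa_l:=\frac1{l(T_l-t_l)}\le\frac1{T_l}.\tag{7.4}$$
In particular $\alpha(t)\le\min(1,t/T_1)$.

If $qT_1\le1/2$, then $z:=vq\le1$ satisfies $ze^{-kT_1}\lesssim\varepsilon$. Hence
$$ve^{-kt}\|qt\|_{\mathbb Z}\lesssim ze^{-kt}\lesssim\varepsilon^{\min(1,t/T_1)}\le\varepsilon^{\alpha(t)}.$$

Otherwise let $n\ge1$ be an integer nearest to $qT_1$. Then $n\lesssim1/v\le1/\varepsilon$ and
$$\|nT_j/T_1\|_{\mathbb Z}\le\|qT_j\|_{\mathbb Z}+\frac{T_j}{T_1}\|qT_1\|_{\mathbb Z}\lesssim\frac{\varepsilon e^{kT_j}}v .$$
Use this in (4.2) for $2\le j\le l$, and bound the remaining factors by one. We obtain $1\lesssim\varepsilon^{l-1-\zeta}v^{-l}e^{klt_l}$, and so
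$$ve^{-kt_l}\lesssim\varepsilon^{1-1/l-\zeta},\qquad l=2,\dots,m_*.$$
For $l=1$ the same bound is trivial. Since $\log(ve^{-kt})$ is affine and nonincreasing in $t$, it follows that $ve^{-kt}\lesssim\varepsilon^{\alpha(t)-\zeta}$ for all $t$. As $\zeta$ is arbitrary, the logarithmic factor in Theorem 4.2 can be absorbed. □

## 8 Proof of the lower bounds

The Kullback–Leibler divergence between the laws of (2.2) under two models is $\sum_j\|\mathcal O_{T_j}-\mathcal O'_{T_j}\|_{L^2}^2/(2\varepsilon^2)$. We use two standard facts (Tsybakov 2009, Theorems 2.2 and 2.12).

- If two models have divergence $O(1)$, then $\mathcal R_t(\varepsilon)\gtrsim\|\mathcal O_t-\mathcal O'_t\|_{L^2}$.
- If models are indexed by $\{0,1\}^N$ and neighbours have divergence $O(1)$, then every estimator of the index has maximal expected Hamming loss $\gtrsim N$.

### 8.1 The lower bound $\varepsilon^{4/5}$

Fix a nonzero $g\in C_c^\infty(0,1)$ with $\|g'\|_\infty+\|g''\|_\infty\le1$, a small constant $c_0>0$ and $N:=\lceil\varepsilon^{-2/5}\rceil$. For $r\in\{0,1\}^N$ put
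$$G_r(x):=c_0N^{-2}\sum_{l=1}^Nr_l\,g(Nx-l+1),\qquad\mu_r:=c_0\mathbf 1_{[0,1]}+G_r''-G_r' .$$
Then $0\le\mu_r\le2c_0\mathbf 1_{[0,1]}$. Let $\psi_r$ be the exponent with jump density $\mu_r$, no Gaussian part and $\psi_r(i)=0$. It lies in $\mathcal G(R)$ by Proposition 2.1(d).

The function $\mathcal F(G_r''-G_r')(u)=-u(u-i)\mathcal FG_r(u)$ vanishes at $0$ and at $i$. Hence
$$\psi_r(u)-\psi_{r'}(u)=-u(u-i)\mathcal F(G_r-G_{r'})(u).$$
We have $a_r\le4c_0$ and $|\psi_r-\psi_{r'}|\le c_0$. For small $c_0$ it follows that $|e^{s\psi_r}-e^{s\psi_{r'}}|\sim|\psi_r-\psi_{r'}|$ for $s\in J$. By (2.1),
$$\|\mathcal O_{r,s}-\mathcal O_{r',s}\|_{L^2}^2\sim\|G_r-G_{r'}\|_{L^2}^2\sim N^{-5}\sum_l|r_l-r_l'|,\qquad s\in J.$$
Neighbours therefore have divergence $O(1)$. Replacing an estimator by the nearest curve $\mathcal O_{r,t}$ at most doubles its error. We conclude that $\mathcal R_t(\varepsilon)^2\gtrsim N^{-4}\sim\varepsilon^{8/5}$.

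### 8.2 Aliased models and proof of Theorem 4.4

We show that every admissible triple with $ve^{-kt}\ge\varepsilon$ satisfies
$$\mathcal R_t(\varepsilon)\gtrsim\Big(\frac{\log(2/v)}{L}\Big)^2\,v\,e^{-kt}\|qt\|_{\mathbb Z}.\tag{8.1}$$
The other triples have value at most $\varepsilon$. So (8.1) and Section 8.1 together prove Theorem 4.4.

*Parameters.* We have $v\ge\varepsilon$ and $k\lesssim L$. With a small constant $c_0\le1/3$ put
$$M:=\Big\lceil\frac{2L}{\log(2/v)}\Big\rceil\sim\frac L{\log(2/v)},\qquad h:=\frac{c_0\sqrt v}M .$$
Until $c_0$ is fixed, implied constants do not depend on it. Note that
$$(v/2)^M\le\varepsilon^2,\qquad kh\lesssim c_0\sqrt v\log(2/v)\lesssim c_0,\qquad qh^2M^2\le c_0^2.\tag{8.2}$$

*A periodic approximation of the identity.* Write $\arcsin y=\sum_{n\ge0}\lambda_ny^{2n+1}$, where $\lambda_n>0$ and $\sum_n\lambda_n=\pi/2$. Define
$$p(\theta):=\sum_{n=0}^M\lambda_n\sin^{2n+1}\theta=\sum_{l=1}^{2M+1}p_l\sin l\theta .$$
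The absolute values of the sine coefficients of $\sin^{2n+1}\theta$ sum to one, so $\sum_l|p_l|\le\pi/2$. We also have
$$|\theta-p(\theta)|\le5|\theta|^{2M+3}\quad(|\theta|\le\pi),\qquad|ih-p(ih)|\le\tfrac\pi2(\sinh h)^{2M+3}.\tag{8.3}$$
For $|\theta|\le\pi/2$ and for $\theta=ih$ these are bounds for the tail of the series. For $\pi/2<|\theta|\le\pi$ use $|p|\le\pi/2$.

*The two models.* Set
$$a(u):=k\Big(\frac{hu}{2\pi}\Big)^2+c_0\frac{1-\cos hu}{h^2}+q\sum_l|p_l|(1-\cos lhu),\qquad D(u):=q\big(hu-p(hu)\big),$$
$$\psi_\pm(u):=-a(u)\pm\tfrac i2D(u)+i\gamma_\pm u,\qquad\gamma_\pm:=-a(i)\pm\tfrac i2D(i)\in\mathbb R .$$
Then $\psi_\pm(i)=0$. The last sum in $a$ places jump mass $q|p_l|/2$ at each of the points $\pm lh$. The term with $D$ changes these masses by at most $q|p_l|/4$. Both functions are therefore Lévy–Khintchine exponents, with jumps bounded by $(2M+1)h\le1$. By (8.2) their variance is
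$$a''(0)=\frac{kh^2}{2\pi^2}+c_0+qh^2\sum_ll^2|p_l|\lesssim c_0 .$$
For small $c_0$, Proposition 2.1(d) gives $\psi_\pm\in\mathcal G(R)$.

*Their difference.* For $u>0$ write $hu=2\pi n+hw$ with an integer $n\ge0$ and $hw\in[-\pi,\pi)$. Since $p$ is periodic,
$$\psi_+(u)-\psi_-(u)=2\pi iqn+i\,r(u),\qquad r(u):=q\big(hw-p(hw)\big)+iD(i)u\in\mathbb R .$$
Put $c_1:=c_0\min J/\pi^2$. For $s\in J$,
$$s\,a(u)\ge sk\Big(\frac{hu}{2\pi}\Big)^2+2c_1w^2.\tag{8.4}$$
We now fix $c_0$ so small that, in addition, $\sinh^2h\le v/2$ and
$$\sup_w\,(hw)^{2M+2}e^{-c_1w^2}=\Big(\frac{h^2(M+1)}{e\,c_1}\Big)^{M+1}\le(v/2)^{M+1}.$$
This is possible because $h^2(M+1)/c_1\lesssim c_0v$. Using (8.2)–(8.4), $|hw|\le u$ and $qv\le1$, we find
$$e^{-sa(u)}|r(u)|\lesssim q(v/2)^{M+1}u\le\varepsilon^2u .$$
Consequently
$$\Phi_{+,s}(u)-\Phi_{-,s}(u)=F_s(u)+O(\varepsilon^2u),\qquad F_s(u):=\Phi_{-,s}(u)\big(e^{2\pi iqsn}-1\big).\tag{8.5}$$
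The error term has norm $O(\varepsilon^2)$ in $L^2(\Lambda)$.

We claim that
$$\|F_s\|\sim h^2e^{-ks}\|qs\|_{\mathbb Z},\qquad s\in J.\tag{8.6}$$
The function $F_s$ vanishes where $n=0$. For $n\ge1$ we have $(hu/2\pi)^2\ge1-h|w|/\pi$. Then (8.2) and (8.4) give $e^{-sa(u)}\lesssim e^{-ks-c_1w^2}$. On this range the density of $\Lambda$ is $O(h^4n^{-4})$, and $|e^{2\pi iqsn}-1|\le2\pi n\|qs\|_{\mathbb Z}$. Integrating over $w$ and summing over $n$ proves the upper bound in (8.6).

For the lower bound keep only $n=1$ and $|w|\le1$. There
$$a(u)\le k\Big(1+\frac h{2\pi}\Big)^2+\frac{a''(0)}2\le k+O(1),$$
the density of $\Lambda$ is of order $h^4$, and $|e^{2\pi iqs}-1|\ge4\|qs\|_{\mathbb Z}$. This proves (8.6).

Since $h^2\le v$ and the triple is admissible, (8.5) and (8.6) show that the two price curves are $O(\varepsilon)$ apart at each $T_j$. The divergence is thus bounded, and
$$\mathcal R_t(\varepsilon)\ge c\,h^2e^{-kt}\|qt\|_{\mathbb Z}-C\varepsilon^2 .$$
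By Section 8.1 the last term can be absorbed into the left-hand side. This gives (8.1). □

### 8.3 Proof of Theorem 4.5

Call a pair $(\beta,\kappa)$ of nonnegative numbers *balanced* if
$$\sum_{j=2}^m\eta_j=\beta,\qquad\text{where }\eta_j:=(1-\beta-\kappa T_j)^+ .$$
Given such a pair, divide the torus $(\mathbb R/\mathbb Z)^{m-1}$ into boxes with side lengths $1/\lceil\varepsilon^{-\eta_j}\rceil$. Dirichlet's pigeonhole argument gives an integer $n$ with
$$1\le n\le2^m\varepsilon^{-\beta},\qquad\|nT_j/T_1\|_{\mathbb Z}\le\varepsilon^{\eta_j},\quad j=2,\dots,m.$$
Since $\beta+\kappa T_j+\eta_j\ge1$, the triple
$$q=n/T_1,\qquad k=\kappa L,\qquad v=c\,\varepsilon^\beta\tag{8.7}$$
is admissible for a small constant $c$. It does not depend on $t$, and its value at $t$ is $c\,\varepsilon^{\beta+\kappa t}\|qt\|_{\mathbb Z}$. Because $q\ge1/\max J$, we also have
$$\operatorname{Leb}\{t\in J:\|qt\|_{\mathbb Z}\le y\}\lesssim y,\qquad y>0.\tag{8.8}$$

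*Part (b).* The pair $(1-1/m,0)$ is balanced. For the corresponding triple, $\varepsilon\le v\le\varepsilon^{1/2}$, so the first factor in (8.1) is bounded below. By (8.8), some $t\in I$ has $\|qt\|_{\mathbb Z}\gtrsim\operatorname{Leb}(I)$. Thus (8.1) gives the lower bound $c\,\varepsilon^{1-1/m}$ at this $t$. Section 8.1 supplies the bound $c\,\varepsilon^{4/5}$.

*Part (a).* Fix a balanced pair and let $q_N$ be the number (8.7) for $\varepsilon=2^{-N}$. By (8.8) and the Borel–Cantelli lemma, almost every $t\in J$ satisfies $\|q_Nt\|_{\mathbb Z}\ge N^{-2}$ for all large $N$. The modulus $\omega_t$ is nondecreasing in $\varepsilon$. For such $t$ and all small $\varepsilon$, Theorem 4.4 therefore gives
$$\mathcal R_t(\varepsilon)\gtrsim L^{-4}\varepsilon^{\beta+\kappa t}.$$

It remains to obtain each linear piece of $\alpha$ from a balanced pair. For $2\le l\le m_*$ take $\kappa=\kappa_l$ from (7.4) and $\beta=1-\kappa_lT_l\ge0$. Then $\eta_j=\kappa_l(T_l-T_j)^+$, and
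$$\sum_{j=2}^m\eta_j=\kappa_l\big((l-1)T_l-lt_l\big)=1-\kappa_lT_l=\beta,\qquad\beta+\kappa_lt_l=1-\frac1l .$$
So the pair is balanced, and $\beta+\kappa t=\alpha(t)$ on $[t_{l-1},t_l]$. For $t\ge t_{m_*}$ use the pair $(1-1/m,0)$ if $m\le4$, and Section 8.1 if $m\ge5$. □

## 9 Appendix: proof of Proposition 2.1

(a) For $x<0$, put–call parity gives $\mathcal O_t(x)=\mathbb E[(e^x-e^{X_t})^+]\in[0,e^x]$. For $x\ge0$ we have $0\le\mathcal O_t(x)\le e^{-x}\mathbb E[e^{2X_t}]$. In the sense of distributions,
$$\mathcal O_t''-\mathcal O_t'=e^x\,\mathbb P(X_t\in dx)-\delta_0 .$$
Taking Fourier transforms yields the formula for $\mathcal F\mathcal O_t$, which goes back to Carr and Madan (1999). Plancherel's identity and $\Phi_t(-u)=\overline{\Phi_t(u)}$ give (2.1).

(b) The Lévy–Khintchine formula and the martingale condition give
$$\psi(u)=\frac{\sigma^2}2(iu-u^2)+\int\big(e^x(e^{iux}-1)-iu(e^x-1)\big)\nu(dx).$$
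This is the stated representation, with $\gamma=\sigma^2/2+\int(xe^x-e^x+1)\,\nu(dx)$. The bounds on $\gamma$ and $\varrho$ follow from
$$0\le xe^x-e^x+1\le(e^x-1)^2,\qquad x^2e^x\le(e^x-1)^2,\qquad x^2e^{x+|x|/2}\lesssim(e^x-1)^2 .$$
Finally, $\sqrt{2a(u)}$ is the norm of $x\mapsto(e^{iux}-1)/x$ in $L^2(\varrho)$. It is even in $u$, and subadditive because $|e^{i(u+u')x}-1|\le|e^{iux}-1|+|e^{iu'x}-1|$.

(c) We translate level sets, in the manner of Halász (1977). Let $F$ be the set in question and put $\lambda:=\max_{[0,2U]}a$. By continuity there are points $v_n\in[0,2U]$ with $\sqrt{a(v_n)}=3n\sqrt K$ for all integers $0\le n\le\frac13\sqrt{\lambda/K}$. By (b), $\sqrt a$ differs from $3n\sqrt K$ by at most $\sqrt K$ on $v_n+F$. These translates are therefore disjoint subsets of $[U,4U]$, and
$$\operatorname{Leb}(F)\lesssim\frac{U\sqrt K}{1+\sqrt\lambda}.$$
By the Cauchy–Schwarz inequality,
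$$|\psi'(u)|=\Big|\gamma+\int\frac{e^{iux}-1}x\,\varrho(dx)\Big|\le R+\sqrt{2Ra(u)},$$
so that $|\psi(u_0)|\lesssim U(1+\sqrt\lambda)$. Hence
$$|\psi(u_0)|\,\Lambda(F)\lesssim\frac{\sqrt K}{1+U^2}.$$
Multiplying by $|\psi(u_0)|\lesssim1+U^2$ proves the claim.

(d) On $[-1,1]$ we have $(e^x-1)^2e^{-x}\le2x^2$. The martingale model with volatility $\sigma$ and Lévy measure $\nu(dx)=e^{-x}\mu(dx)$ thus satisfies Assumption 1. Its exponent has Gaussian coefficient $\sigma^2$ and jump measure $\mu$, and vanishes at $i$. It differs from the given exponent by a multiple of $u$ that vanishes at $i$, so the two coincide. □
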